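# HOW CONSERVATIVE MUST THE BOOTSTRAP BE FOR CROSSED RANDOM EFFECTS WITH MANY RESPONSES?

Claude

*Autonomous unpublished manuscript*

The pigeonhole bootstrap can overstate the variance of a mean of crossed data by a factor of 3. We ask how far this worst case factor can be lowered by any bootstrap that is conservative, on average, for every linear combination of $d$ responses. The bootstrap may adapt to the data in any way. In the Gaussian crossed random effects model with $R$ rows, $C$ columns and unrestricted covariance components, adaptation gains nothing once $d\ge R+C+2$: on every observation pattern, the best factor is that of the best nonnegative quadratic form. Under heteroscedasticity this factor is at least $2/(1+\rho)$, where $\rho$ is the maximal correlation between row and column labels. A simple bootstrap attains about 2 when no row or column dominates. For complete homogeneous tables with $R,C\ge3$, the best factor equals 2 if and only if $d\ge R+C-1$. For square tables of this kind with $R\to\infty$ and $d/R\to\gamma$, it tends to $\gamma$ when $3/2\le\gamma\le2$, and it tends to 1 if and only if $\gamma\le3-2\sqrt2$.

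**1. Introduction.** Crossed data often carry many responses in each cell. There may be thousands of gene expression levels for each subject and tissue, or thousands of voxels for each subject and stimulus. The bootstrap is attractive here because one set of resamples serves for all of the responses and all of their linear combinations.

McCullagh (2000) showed that no resampling scheme in a broad class gives an unbiased variance for the grand mean of a crossed table. Owen (2007) studied the pigeonhole bootstrap, which resamples rows and columns independently. He allowed unbalanced patterns, heteroscedastic effects and, in his Section 4.4, vector responses. That bootstrap gets the main effects nearly right but counts the error variance three times. It is therefore mean consistent when main effects dominate, and too large by a factor of 3 when they are absent. With $r$ factors the 3 becomes $2^r-1$ [Owen and Eckles (2012)].

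McCullagh's argument uses the fact that the resampling variance is a nonnegative quadratic form in the data. A scheme that looks at the data before deciding how to resample escapes it. Menzel (2021) gave such a scheme. It shrinks the estimated row and column effects before resampling them, and it is consistent whether or not main effects are present. One might conclude that the overestimate is a defect of simple methods, which a good enough bootstrap would remove.

We show that with many responses it cannot be removed. Let $K_d$ be the smallest worst case factor achieved by a conservative bootstrap in the Gaussian model, with no bounds imposed on the covariance components. Our lower bounds assume only that a bootstrap covariance matrix is positive semidefinite. The main result is that for every observation pattern and every $d\ge R+C+2$, the value of $K_d$ is the one that quadratic forms achieve for a single response. In the heteroscedastic model this value is close to 2 whenever row and column labels are weakly correlated and no row or column holds much of the data. On such patterns the pigeonhole factor can be lowered from 3 to 2, and no further.

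For complete homogeneous tables we also study how the advantage of adaptation is lost as $d$ grows. When $R=C\to\infty$ and $d/R\to\gamma$, the results are as follows.

| Range of $\gamma$ | Behavior of $K_d$ |
|---|---|
| $\gamma\le3-2\sqrt2\doteq0.172$ | tends to 1 |
| $3-2\sqrt2<\gamma<3/2$ | stays bounded away from 1 (limit not determined) |
| $3/2\le\gamma\le2$ | tends to $\gamma$ |
| $\gamma\ge2$ | tends to 2 |

The closest earlier bounds concern quadratic estimators. Besides McCullagh (2000), Pukelsheim (1981) characterizes when a nonnegative quadratic form can be unbiased, and Hartung (1981) minimizes the bias of such forms. Yap (2026) uses conic duality to find optimal conservative quadratic forms when the means are heterogeneous. Menzel (2021) and Hounyo, Lin, Song and Wang (2026) prove impossibility results for arbitrary procedures. These concern limit laws and interval lengths over classes of exchangeable arrays that include nonadditive interactions, whereas ours concern expected variances in the additive Gaussian model. Fan and Johnstone (2019) and Xie and Johnstone (2026) study the spectra and the shrinkage of variance component estimates in high dimensions.

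Section 2 sets up the models and the criterion, and Section 3 describes the methods that supply our upper bounds. Section 4 proves the lower bounds for arbitrary patterns. Section 5 treats complete tables. Section 6 gives two extensions and the limitations of the results. The proof of Theorem 5 is longer than the others and is in the Appendix.

**2. Notation.** There are $R\ge2$ rows and $C\ge2$ columns, none of them empty. The fixed indicator $Z_{ij}$ is 1 when $X_{ij}\in\mathbb R^d$ is observed. Row $i$ has $n_{i\bullet}$ observations, column $j$ has $n_{\bullet j}$, and there are $N$ in all. We stack them in an $N\times d$ matrix $X$ and write $\hat\mu$ for their average. Put
$$\nu_A=\frac1N\sum_in_{i\bullet}^2,\qquad \nu_B=\frac1N\sum_jn_{\bullet j}^2,\qquad \epsilon=\frac1N\max\Bigl(\max_in_{i\bullet},\ \max_jn_{\bullet j}\Bigr).$$
Then $\nu_A/N\le\epsilon$ and $\nu_B/N\le\epsilon$.

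A *contrast* is a vector $c\in\mathbb R^N$ with $c'\mathbf 1=0$. Let $P_A$ and $P_B$ be the orthogonal projections onto the vectors that are constant within rows and within columns, respectively. Let $\rho$ be the largest value of $f'g$ over unit contrasts with $P_Af=f$ and $P_Bg=g$. This is the maximal correlation between the row and column labels of a random observation. A complete table has $\rho=0$. We write $A\preceq B$ when $B-A$ is positive semidefinite.

2.1. *Random effects models.* We suppose that
$$X_{ij}=\mu+a_i+b_j+\varepsilon_{ij},\tag{1}$$
where $\mu\in\mathbb R^d$ is unknown. The effects are independent centered Gaussian vectors with covariances $\Sigma_{A(i)}$, $\Sigma_{B(j)}$ and $\Sigma_{E(i,j)}$. The error covariances are positive definite. The *heteroscedastic* model has no other restriction. In the *homogeneous* model the covariances are $\Sigma_A$, $\Sigma_B$ and $\Sigma_E$ for all $i$ and $j$. Lower bounds for these models hold also for any larger model, including the distribution-free version of (1).

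List the covariance parameters as $\Sigma_1,\Sigma_2,\dots$. When $d=1$, parameter $t$ enters the covariance of $X$ multiplied by an $N\times N$ matrix $\Gamma^{(t)}$, which we call a *generator*. In the heteroscedastic model the generators are $hh'$, where $h$ is the indicator of one row, one column or one cell. In the homogeneous model they are the three sums of these matrices by type. With $v(\Gamma)=\mathbf 1'\Gamma\mathbf 1/N^2$,
$$V\equiv\operatorname{Cov}(\hat\mu)=\sum_tv(\Gamma^{(t)})\,\Sigma_t.\tag{2}$$

A matrix $\Gamma$ is *admissible* if it is a nonnegative combination of generators. We write $q(\Gamma)$ for the rank of the form $c'\Gamma c$ on contrasts.

If singular error covariances are allowed, then each model is closed under linear transformation of the responses, under adjoining independent responses, and under adding independent data matrices. We use these facts in Theorem 1.

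2.2. *Inflation.* A *variance estimate* is a measurable function $\hat V$ of the data whose values are positive semidefinite $d\times d$ matrices. It has *inflation at most $K$* if
$$V\preceq E(\hat V)\preceq KV\tag{3}$$
for every distribution in the model. Thus, for each fixed $u$, the estimated variance of $u'\hat\mu$ is conservative on average, by a factor of at most $K$. An estimate with $k_1V\preceq E(\hat V)\preceq k_2V$ can be rescaled to have inflation at most $k_2/k_1$, and we allow such rescaling without comment.

We define $K_d$ to be the infimum of $K$ over all variance estimates. It depends on the pattern and on the model. Randomization does not help, because a randomized estimate may be replaced by its conditional mean given $X$. In particular $K_d$ is nondecreasing in $d$, since we can always adjoin a simulated response.

The covariance of $\hat\mu^*$ under any bootstrap is a variance estimate, and so are its delta method and Monte Carlo versions. Conversely, any $\hat V$ is the covariance of the parametric bootstrap $\hat\mu^*\sim N(\hat\mu,\hat V)$.

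**3. Bootstrap methods.**

3.1. *Quadratic methods.* If the observations receive random weights with a common mean, drawn without reference to $X$, then the delta method covariance has the form
$$\hat V=X'QX,\qquad Q\succeq0,\quad Q\mathbf 1=0.\tag{4}$$
Its expectation is $\sum_t\operatorname{tr}(Q\Gamma^{(t)})\Sigma_t$, whether or not the effects are Gaussian. By (2), it has inflation at most $K$ in every dimension provided that
$$v(\Gamma^{(t)})\le\operatorname{tr}(Q\Gamma^{(t)})\le K\,v(\Gamma^{(t)})\qquad\text{for all }t.\tag{5}$$
Let $K_{\rm quad}$ be the infimum of those $K$ for which some $Q$ in (4) satisfies (5). It is the value of a semidefinite program that does not involve $d$, and $K_d\le K_{\rm quad}$.

We call $\operatorname{tr}(Q\Gamma^{(t)})/v(\Gamma^{(t)})$ the *gain* on parameter $t$. By Corollary 1 of Owen (2007), the pigeonhole bootstrap has gains of about 3 on errors and about $1+2/n_{i\bullet}$ on row $i$.

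3.2. *Union bootstrap.* Select each row and each column independently with probability $1/5$. Pool the observations in the selected rows with those in the selected columns, counting twice any observation selected both ways. Each weight has mean $2/5$, and each selection indicator has variance $(2/5)^2$. The delta method covariance is therefore
$$\hat V_{\rm U}=\frac1{N^2}\Bigl[\sum_in_{i\bullet}^2(\bar X_{i\bullet}-\hat\mu)(\bar X_{i\bullet}-\hat\mu)'+\sum_jn_{\bullet j}^2(\bar X_{\bullet j}-\hat\mu)(\bar X_{\bullet j}-\hat\mu)'\Bigr],$$
where $\bar X_{i\bullet}$ and $\bar X_{\bullet j}$ are row and column means. This sum of two one-way estimates is well known; see Davezies, D'Haultfœuille and Guyonvarch (2021). The calculation below is also contained in the appendix of Owen (2007).

LEMMA 1. *If $\epsilon<1/2$, then $\hat V_{\rm U}$ has inflation at most $(2+2\epsilon)/(1-2\epsilon)$ in the heteroscedastic model, for every $d$.*

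PROOF. The gain on $\Sigma_{E(i,j)}$ is
$$\Bigl(1-\frac{2n_{i\bullet}}N+\frac{\nu_A}N\Bigr)+\Bigl(1-\frac{2n_{\bullet j}}N+\frac{\nu_B}N\Bigr).$$
The gain on $\Sigma_{A(i)}$ is
$$\Bigl(1-\frac{2n_{i\bullet}}N+\frac{\nu_A}N\Bigr)+\frac1{n_{i\bullet}^2}\sum_j\Bigl(Z_{ij}-\frac{n_{i\bullet}n_{\bullet j}}N\Bigr)^2,$$
and its last term lies between 0 and $1/n_{i\bullet}+\nu_B/N$. Columns are similar. Hence all gains lie in $[1-2\epsilon,\,2+2\epsilon]$. □

3.3. *Truncation.* Now take a complete homogeneous table, and put $m=R-1$ and $n=C-1$. The mean square matrices $M_A$, $M_B$ and $M_E$ for rows, columns and error are independent scaled Wishart matrices. They have $m$, $n$ and $mn$ degrees of freedom, and their means are
$$\Lambda_A=C\Sigma_A+\Sigma_E,\qquad\Lambda_B=R\Sigma_B+\Sigma_E\qquad\text{and}\qquad\Sigma_E.$$
Here $NV=\Lambda_A+\Lambda_B-\Sigma_E\succeq\Sigma_E$. Put $S=M_A+M_B$. The estimate $S/N$ has mean $V+\Sigma_E/N$, so $K_d\le2$.

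The matrix $(S-M_E)/N$ is unbiased but may be indefinite. We truncate it in the manner of Amemiya (1985). For $d\le mn$, write $M_E=LL'$ with $L$ square, and put
$$S\wedge M_E=L\min\{L^{-1}S(L')^{-1},I\}L',\qquad\hat V_+=\frac{S-S\wedge M_E}{N},$$
where the minimum acts on eigenvalues. The result is positive semidefinite and does not depend on the choice of $L$. It is equivariant under invertible linear maps of the responses, so we may take $\Sigma_E=I$ when studying it.

LEMMA 2. *Let $0\le x\le1$. If $E(S\wedge M_E)\succeq xI$ whenever $\Sigma_E=I$, then $\hat V_+$ has inflation at most $2-x$.*

PROOF. Since $S\wedge M_E\preceq M_E$, we have $E(\hat V_+)\succeq V$. Also $NE(\hat V_+)\preceq NV+(1-x)I\preceq(2-x)NV$. □

**4. Lower bounds for arbitrary patterns.**

4.1. *The basic inequality.* Suppose that some responses vary only by row and others only by column, and that there are enough of them to span all row and column contrasts. Let one more response be pure noise plus an unknown linear combination of the others. The row and column means of the noise cannot be distinguished from that combination. A bootstrap that is conservative for the first responses must then treat these means as real effects, and so it counts the noise twice. The proof makes this exact by choosing two priors whose posterior covariances are ordered for every data set.

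THEOREM 1. *In either model, let $\Gamma_0,\Gamma_1,\dots,\Gamma_L$ be admissible, with all error variances in $\Gamma_0$ positive and with $q_\ell=q(\Gamma_\ell)\ge1$. Suppose that*
$$\sum_{\ell=1}^Lc'\Gamma_\ell c\le c'\Gamma_0c\qquad\text{for every contrast }c.\tag{6}$$
*If the integers $0\le p_\ell\le q_\ell$ satisfy $\sum_{\ell=1}^Lp_\ell\le d-1$, then*
$$K_d\,v(\Gamma_0)\ge\sum_{\ell=1}^L\frac{p_\ell}{q_\ell}\,v(\Gamma_\ell).$$

PROOF. Discard the terms with $p_\ell=0$ and put $p=\sum_\ell p_\ell$. Let $\hat V$ satisfy (3). Fix $\kappa>0$, $0<\eta<1$, $g>1$ and $\delta>0$.

*Step 1: the first $p$ responses.* We can write $\Gamma_\ell=F_\ell F_\ell'+s_\ell^2\mathbf 1\mathbf 1'$, where $F_\ell$ has $q_\ell$ columns. To see this, factor $\Gamma_\ell=BB'$ with $B$ of full column rank. If $\mathbf 1$ is not in the range of $B$, then $B$ has $q_\ell$ columns and we take $s_\ell=0$. Otherwise $B$ has $q_\ell+1$ columns, and right multiplication by an orthogonal matrix makes the last one a multiple of $\mathbf 1$.

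Independently for each $\ell$, draw $w_\ell\in\mathbb R^{p_\ell}$ from the density proportional to
$$e^{-\kappa|w|^2/2}\,(1+|w|^2)^{-q_\ell/2}\,(1+\eta|w|^2)^{-1/2}.\tag{7}$$
Put $\Delta_\ell=(I+w_\ell w_\ell')^{-1}$. Given $w_\ell$, let $Y_\ell$ have $q_\ell$ independent $N(0,\Delta_\ell)$ rows, and independently let $y_\ell\sim N(0,(I+\eta w_\ell w_\ell')^{-1})$. Define
$$X_\ell=F_\ell Y_\ell+s_\ell\mathbf 1y_\ell',\qquad X_\circ=[X_1,\dots,X_L].$$
The covariance of $y_\ell$ is at least $\Delta_\ell$. We may therefore generate $y_\ell$ as a random mean vector plus an independent $N(0,\Delta_\ell)$ vector. Given that mean and $w_\ell$, the matrix $X_\ell$ follows (1) with covariance $\Gamma_\ell\otimes\Delta_\ell$.

Let $Y$ be block diagonal, with block $\ell$ consisting of $Y_\ell$ and the extra row $\sqrt\eta\,y_\ell'$. Then $X_\circ=FY$, where
$$F=\bigl[F_1,\ s_1\eta^{-1/2}\mathbf 1,\ \dots,\ F_L,\ s_L\eta^{-1/2}\mathbf 1\bigr].$$
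The determinants in the Gaussian densities of $Y_\ell$ and $y_\ell$ cancel the last two factors in (7). Hence the stacked vector $w\in\mathbb R^p$ satisfies
$$w\mid Y\ \sim\ N\bigl(0,(\kappa I+Y'Y)^{-1}\bigr).\tag{8}$$

*Step 2: one more response.* By (6), the form $g\Gamma_0-FF'$ is positive definite on contrasts. Taking a Schur complement shows that, for $\sigma^2$ large enough,
$$FF'\preceq\Omega\equiv g\Gamma_0+\sigma^2\mathbf 1\mathbf 1'.$$
Equivalently, $F'\Omega^{-1}F\preceq I$.

Draw $\beta\sim N(0,\kappa^{-1}I_p)$ and $e\sim N(0,\Omega)$, independently of each other and of Step 1. Put $x=X_\circ\beta+e$. We regard $e$ as a random mean plus a vector with covariance $g\Gamma_0$. The usual formula for Bayesian regression gives
$$\operatorname{Cov}(\beta\mid Y,x)=(\kappa I+Y'F'\Omega^{-1}FY)^{-1}\succeq(\kappa I+Y'Y)^{-1}.\tag{9}$$

*Step 3: comparison.* Apply $\hat V$ to the data
$$X=[X_\circ,\ x,\ 0]+\delta X_0.$$
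There are $d-p-1$ zero columns, and $X_0$ is independent of everything else, with $d$ independent $N(0,\Gamma_0)$ columns. Given $w$, $\beta$ and the random means, the law of $X$ belongs to the model. The term $\delta X_0$ makes its error covariances positive definite.

In $\mathbb R^d$, put $u=(-\beta,1,0)$ and $\tilde w=(w,0,0)$. Then $Xu=e+\delta X_0u$ and $X\tilde w=X_\circ w+\delta X_0\tilde w$. Applying (3) conditionally and then averaging gives
$$E(u'\hat Vu)\le Kv(\Gamma_0)\{g+\delta^2(1+p/\kappa)\}\tag{10}$$
and
$$E(\tilde w'\hat V\tilde w)\ge\sum_\ell v(\Gamma_\ell)\,E\frac{|w_\ell|^2}{1+|w_\ell|^2}.\tag{11}$$

Let $\mathcal G$ be generated by $(Y,x,X_0)$, so that $\hat V$ is $\mathcal G$-measurable. Conditioning on $\mathcal G$ does not change (8) or (9). Therefore
$$E(uu'\mid\mathcal G)\succeq\operatorname{Cov}(u\mid\mathcal G)\succeq E(\tilde w\tilde w'\mid\mathcal G).$$
Because $\hat V\succeq0$, the left side of (10) is at least the left side of (11).

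*Step 4: limits.* Compare the right sides of (10) and (11). Let $\delta\to0$, $g\to1$, $\eta\to0$ and finally $\kappa\to0$. If $p_\ell<q_\ell$, then the law of $|w_\ell|^2$ tends to the one with density proportional to $t^{p_\ell/2-1}(1+t)^{-q_\ell/2}$. The ratio in (11) then has a limiting $\mathrm{Beta}(p_\ell/2,(q_\ell-p_\ell)/2)$ law, whose mean is $p_\ell/q_\ell$. If $p_\ell=q_\ell$, then the integral of (7) diverges in the limit while its integral over each bounded set stays bounded. Thus $|w_\ell|\to\infty$ in probability, and the mean of the ratio tends to 1. □

4.2. *Reduction to quadratic methods.* The next theorem determines $K_d$ for every pattern once $d\ge R+C+2$. The required dimension does not depend on $N$, although the heteroscedastic model has $R+C+N$ covariance parameters.

THEOREM 2. *For every observation pattern, in both the heteroscedastic and the homogeneous model,*
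$$K_d=K_{\rm quad}\qquad\text{whenever }d\ge R+C+2.$$

PROOF. It is enough to show that $K_d\ge K$ whenever $1\le K<K_{\rm quad}$. The vectors $(\operatorname{tr}(Q\Gamma^{(t)}))_t$, for $Q$ as in (4), form a convex cone. The cone is closed, because $I$ is a sum of generators and so the coordinates bound $\operatorname{tr}Q$. It is disjoint from the compact box defined by (5). Hence some vector $y$ has nonnegative inner product with all of the cone and negative inner product with all of the box.

Put $\Gamma_+=\sum_{y_t>0}y_t\Gamma^{(t)}$ and $\Gamma_-=\sum_{y_t<0}|y_t|\Gamma^{(t)}$. Taking $Q=cc'$, and then taking a vertex of the box, we find that
$$c'\Gamma_-c\le c'\Gamma_+c\ \text{ for all contrasts }c,\qquad Kv(\Gamma_+)<v(\Gamma_-).\tag{12}$$
Every generator is nonzero on contrasts, so $q(\Gamma_-)\ge1$. We claim that $q(\Gamma_-)\le R+C+1$.

In the homogeneous model, at least one of $\Gamma_+$ and $\Gamma_-$ omits the error generator, and so has rank at most $R+C$. The claim follows because (12) implies $q(\Gamma_-)\le q(\Gamma_+)$.

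In the heteroscedastic model, let $\Gamma_\pm$ contain $k_\pm$ row and column generators, so that $k_++k_-\le R+C$. Let $\Gamma_-$ contain $h$ cell generators. If $h>k_++1$, then some nonzero vector $c$ supported on those $h$ cells is orthogonal to $\mathbf 1$ and to the $k_+$ row and column indicators in $\Gamma_+$. The cell generators in $\Gamma_+$ belong to other cells. Thus $c'\Gamma_+c=0<c'\Gamma_-c$, contrary to (12). Hence $q(\Gamma_-)\le k_-+h\le R+C+1$.

Now apply Theorem 1 with $L=1$, $\Gamma_1=\Gamma_-$, $p_1=q(\Gamma_-)$ and $\Gamma_0=\Gamma_++\delta I$. For small $\delta>0$, (12) gives $K_d\ge K$. □

4.3. *Explicit bounds.* For many patterns we do not need to solve the semidefinite program.

THEOREM 3. *Let $d\ge R+C-1$.*

(a) *In the heteroscedastic model, every pattern has $K_d\ge2/(1+\rho)$. Consequently $K_d\to2$ along any sequence of patterns with $\rho\to0$ and $\epsilon\to0$, and the union bootstrap attains this limit.*

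(b) *If all rows have the same size and all columns have the same size, then $K_d=2/(1+\rho)$ in the homogeneous model.*

PROOF. The matrix $P_A$ is admissible, with row variances $1/n_{i\bullet}$, and so is $P_B$. In case (b) both are admissible for the homogeneous model. We have $v(P_A)=v(P_B)=v(I)=1/N$, $q(P_A)=R-1$ and $q(P_B)=C-1$.

Choose orthonormal bases for the row contrasts and for the column contrasts. On contrasts, the nonzero eigenvalues of $P_A+P_B$ are those of the Gram matrix of the two bases together. That matrix has identity diagonal blocks and an off-diagonal block of norm $\rho$. So (6) holds with $\Gamma_1=P_A$, $\Gamma_2=P_B$ and $\Gamma_0=(1+\rho)I$. Theorem 1 gives the lower bound, and Lemma 1 completes (a).

For (b), let $f$ and $g$ attain the maximum defining $\rho$, so that $P_Ag=\rho f$ and $P_Bf=\rho g$. The matrix $Q=(f+g)(f+g)'/\{N(1+\rho)^2\}$ has gain 1 on rows, gain 1 on columns and gain $2/(1+\rho)$ on errors. □

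Sparsity alone offers no escape. For example, let $Z$ be the incidence matrix of a projective plane of order $s$. Then $R=C=s^2+s+1$, each row and column has $s+1$ observations, and $\rho=\sqrt s/(s+1)\to0$.

**5. Complete tables.** In this section the table is complete, the model is homogeneous, and $3\le R\le C$.

5.1. *The approach to 2.* Theorem 1 is essentially sharp over a whole range of dimensions below $R+C-1$.

THEOREM 4. *We have $K_d=2$ if $d\ge R+C-1$, and $K_d<2$ otherwise. Moreover, for $R+(C-1)/2\le d\le R+C-1$,*
$$1+\frac{d-R}{C-1}\ \le\ K_d\ \le\ 1+\frac{d-R}{C-1}+\frac3{R-1}.\tag{13}$$

PROOF. The case $d\ge R+C-1$ is Theorem 3(b) with $\rho=0$. The lower bound in (13) is Theorem 1 with $\Gamma_0=I$, $\Gamma_1=P_A$, $\Gamma_2=P_B$, $p_1=R-1$ and $p_2=d-R$.

For the upper bounds, put $k=R+C-1-d$ and suppose that $k\ge1$. Then $d\le m+n\le mn$, so $S$ and $M=M_E$ are almost surely invertible. Take $\Sigma_E=I$. For $\lambda>0$ and $0\le x\le1/2$ we have $\min(\lambda,1)\ge2x-x^2/\lambda$. Therefore $S\wedge M\succeq2xM-x^2MS^{-1}M$. Fix a unit vector $u$, and put $f=Mu/|Mu|$ and $D=1/(f'S^{-1}f)$. Then
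$$u'(S\wedge M)u\ge2x\,u'Mu-x^2|Mu|^2/D.\tag{14}$$

We claim that, given $M$, the variable $D$ is stochastically at least $\chi^2_k/n$. Write $S=Y'Y$, where $Y$ is independent of $M$ and has $m+n$ independent Gaussian rows. Each row has covariance $\Lambda_A/m$ or $\Lambda_B/n$, and both are at least $I/n$. So we may write $Y=G/\sqrt n+Y_0$, where $G$ has independent standard normal entries and is independent of $Y_0$.

In an orthonormal basis beginning with $f$, the variable $D$ is the squared distance from the first column of $Y$ to the span of the other $d-1$ columns. Condition on $Y_0$ and on those columns. Then $nD$ is noncentral chi-squared on $m+n-d+1=k$ degrees of freedom, which proves the claim.

Inequality (14) holds for all $x\in[0,1/2]$ at once, so we may choose $x=\min\{1/2,\ D\,u'Mu/|Mu|^2\}$. Its right side is then at least $x\,u'Mu$. By the claim, the mean of this quantity has a positive lower bound depending only on $R$, $C$ and $d$. Lemma 2 gives $K_d<2$.

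The upper bound in (13) says that $K_d\le2-k/n+3/m$ when $k\le n/2$. For $k\le2$ it follows from $K_d\le2$. For $k\ge3$, the claim and the Wishart second moment formula give
$$E(1/D\mid M)\le\frac n{k-2},\qquad E|Mu|^2=1+\frac{d+1}{mn}\le1+\frac2m.$$
Choose the constant $x=(k-2)/\{n(1+2/m)\}\le1/2$ in (14). Then $E\{u'(S\wedge M)u\}\ge x\ge k/n-3/m$, and Lemma 2 applies. □

5.2. *Mean consistency.* A bootstrap that is mean consistent, uniformly over the model and over linear combinations, exists exactly when $K_d\to1$. We can say when that happens if $R$, $C$ and $d$ grow together.

THEOREM 5. *Let $d\to\infty$ with $d/R\to\gamma_A$ and $d/C\to\gamma_B$, both limits being in $(0,\infty)$. Put*
$$\lambda_*=\sup_{x>0}\Bigl\{\frac1{1+\gamma_Ax}+\frac1{1+\gamma_Bx}-\frac1x\Bigr\}.$$
*If $\lambda_*\ge1$, then the inflation of $\hat V_+$ tends to 1. If $\lambda_*<1$, then $\liminf K_d>1$.*

PROOF. See the Appendix.

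When $\gamma_A=\gamma_B=\gamma$, the condition $\lambda_*\ge1$ says that $\gamma x^2-(1-\gamma)x+1\le0$ for some $x>0$. This is equivalent to $\gamma\le3-2\sqrt2$. Together with Theorem 4 and the monotonicity of $K_d$, it gives the table in Section 1.

**6. Discussion.** The proof of Theorem 1 uses only the closure properties listed in Section 2.1. It therefore applies to other models, and we give two examples.

6.1. *Main effects that cannot vanish.* Suppose that on a complete homogeneous table we know that $\Sigma_A\succeq\tau_A\Sigma_E$ and $\Sigma_B\succeq\tau_B\Sigma_E$, for given $\tau_A,\tau_B\ge0$. In this smaller model, for $d\ge R+C-1$,
$$K_d=1+\frac1{1+C\tau_A+R\tau_B}.\tag{15}$$
The estimate $S/N$ attains this value. For the lower bound, apply Theorem 1 with
$$\Gamma_0=I+C\tau_AP_A+R\tau_BP_B,\qquad\Gamma_1=(1+C\tau_A)P_A,\qquad\Gamma_2=(1+R\tau_B)P_B.$$
All three obey the restrictions, which are preserved by the closure operations.

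By Theorem 2 of Owen (2007), the pigeonhole covariance on a complete table is
$$\frac1N\Bigl\{\frac mRM_A+\frac nCM_B+\frac{mn}NM_E\Bigr\}.$$
For fixed positive $\tau_A$ and $\tau_B$, its relative bias is $O(1/R+1/C)$, which is the rate in Owen's mean consistency theorem. When $R$ and $C$ are comparable and $d\ge R+C-1$, equation (15) shows that no bootstrap has a better rate over this model.

6.2. *More than two factors.* Take a complete $R_1\times\dots\times R_r$ table with each $R_\ell\ge2$. As in Owen and Eckles (2012), let there be a homogeneous random effect for each nonempty set of factors. If $d>\sum_\ell(R_\ell-1)$, then $K_d=r$.

For the lower bound, take $\Gamma_0=I$ and let $\Gamma_\ell$ be the projection onto functions of factor $\ell$. These projections are mutually orthogonal on contrasts, so (6) holds. For the upper bound, add the $r$ main effect mean squares and divide by $N$. The resulting gain on a $k$-factor effect is $k$. Thus $2^r-1$ can be lowered to $r$, and in these dimensions no further.

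6.3. *Limitations.* Like McCullagh and Owen, we judge a bootstrap by its expected variance. We make no claim about the coverage of intervals. The lower bounds apply to one bootstrap serving all linear combinations. A user with a single combination chosen in advance can run an adaptive bootstrap on that response alone.

The distributions used in Theorem 1 have badly conditioned covariance components. That theorem therefore does not settle the problem when all eigenvalues lie between fixed positive bounds. The distributions used in Theorem 5 are milder. They have $\Sigma_E=I$, and main effect covariances of bounded rank and of norm $O(1/d)$.

Finally, we have not found the limit of $K_d$ between the threshold of Theorem 5 and the range covered by (13).

## APPENDIX: PROOF OF THEOREM 5

Throughout, $\Sigma_E=I$. Put
$$r(\theta)=\frac1{1-\gamma_A\theta}+\frac1{1-\gamma_B\theta},$$
so that $\lambda_*=\sup_{x>0}\{r(-x)-1/x\}$.

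A.1. *The case $\lambda_*\ge1$.* Fix $0<c<1$. We will show that
$$\Pr(S\succeq cI)\to1\qquad\text{uniformly over }\Lambda_A,\Lambda_B\succeq I.\tag{16}$$
This suffices. For $p\ge d$, the singular values of a $p\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek (2001)]. Since $d/(mn)\to0$, we have $\|M_E-I\|\to0$ in probability. Also $S\wedge M_E\succeq0$ always. So (16) gives $E(S\wedge M_E)\succeq(c-o(1))I$ uniformly. Lemma 2 finishes the proof, because $c$ is arbitrary.

*Step 1: a deterministic normalization.* The supremum defining $\lambda_*$ is attained at some $x$, because the function tends to $-\infty$ at 0 and to 0 at $\infty$. At this point $1/(1+\gamma_Ax)>1/x$, so $\gamma_A<1$. Likewise $\gamma_B<1$.

Put $y=dx$, $m_1=(1-\delta)m$ and $n_1=(1-\delta)n$. Fix $\delta>0$ so small that, for all large $d$,
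$$d\le(1-\delta)\min(m_1,n_1),\qquad\frac{m_1}{m_1+y}+\frac{n_1}{n_1+y}-\frac dy\ge c+\delta.$$
For $(p_A,p_B)$ in the triangle $p_A,p_B\ge0$, $p_A+p_B\le d$, define
$$\alpha=\frac{m_1-p_A}{m_1+y},\qquad\beta=\frac{n_1-p_B}{n_1+y},\qquad H=\alpha\Lambda_A+\beta\Lambda_B-cI.$$
The numbers $\alpha$ and $\beta$ are bounded away from 0 and 1, and
$$\alpha+\beta-c\ge\delta+(d-p_A-p_B)/y.\tag{17}$$
In particular $H\succeq\delta I$. Consider the continuous map
$$(p_A,p_B)\mapsto\bigl(\alpha\operatorname{tr}\{(\Lambda_A-I)H^{-1}\},\ \beta\operatorname{tr}\{(\Lambda_B-I)H^{-1}\}\bigr).$$
Its coordinates are nonnegative and sum to $d-(\alpha+\beta-c)\operatorname{tr}H^{-1}$. So it maps the triangle into itself, and Brouwer's theorem gives a fixed point.

At the fixed point, (17) implies $\operatorname{tr}H^{-1}\le y$. Therefore
$$\alpha\operatorname{tr}(\Lambda_AH^{-1})\le p_A+\alpha y=(1-\delta)m(1-\alpha).\tag{18}$$
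We also have
$$\alpha\Lambda_A\preceq H+cI\preceq(1+c/\delta)H.\tag{19}$$
The corresponding bounds hold for $\beta$, $\Lambda_B$ and $n$. All constants below are independent of $\Lambda_A$ and $\Lambda_B$.

*Step 2: Gaussian comparison.* We use the following inequality of Gordon (1985). Let $\xi(u,w)$ and $\zeta(u,w)$ be continuous centered Gaussian processes on a product of compact sets. Suppose that the covariance of $\xi$ is everywhere at least that of $\zeta$, with equality whenever the two points have the same $u$. Then, for continuous $t$,
$$\Pr\{\max_w\xi(u,w)\ge t(u)\text{ for all }u\}\ge\Pr\{\max_w\zeta(u,w)\ge t(u)\text{ for all }u\}.$$
We apply it to two independent blocks, as in Akhtiamov et al. (2024).

Let $u$ range over the ellipsoid $u'Hu=1$, and let $w=(w_A,w_B)$ range over the unit ball of $\mathbb R^m\times\mathbb R^n$. Put $u_A=\Lambda_A^{1/2}u/\sqrt m$ and $u_B=\Lambda_B^{1/2}u/\sqrt n$. With independent standard Gaussian matrices $G_\ell$, vectors $g_\ell,h_\ell$ and scalars $\omega_\ell$, define
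$$\xi=\sum_{\ell\in\{A,B\}}\bigl(w_\ell'G_\ell u_\ell+\omega_\ell|w_\ell||u_\ell|\bigr),\qquad\zeta=\sum_{\ell\in\{A,B\}}\bigl(|w_\ell|\,g_\ell'u_\ell+|u_\ell|\,h_\ell'w_\ell\bigr).$$
The difference of their covariances at $(u,w)$ and $(\tilde u,\tilde w)$ is
$$\sum_\ell\bigl(|w_\ell||\tilde w_\ell|-w_\ell'\tilde w_\ell\bigr)\bigl(|u_\ell||\tilde u_\ell|-u_\ell'\tilde u_\ell\bigr),$$
so the hypotheses hold. We may realize $S$ so that $u'Su=\sum_\ell|G_\ell u_\ell|^2$. By (19), $|u_\ell|=O(d^{-1/2})$, and so
$$\max_w\xi(u,w)\le(u'Su)^{1/2}+o_p(1)\qquad\text{uniformly in }u.\tag{20}$$

*Step 3: the comparison process.* We have
$$\max_w\zeta(u,w)=\Bigl\{\sum_\ell\bigl(|h_\ell||u_\ell|+g_\ell'u_\ell\bigr)_+^2\Bigr\}^{1/2}.$$
For $s\ge0$ and real $t$, the elementary inequality $(s+t)_+^2\ge\alpha s^2-\alpha t^2/(1-\alpha)$ holds. Apply it to block $A$, and apply it with $\beta$ to block $B$. Since $|h_A|^2/m$ and $|h_B|^2/n$ tend to 1 in probability, we get, uniformly in $u$,
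$$\{\max_w\zeta(u,w)\}^2\ge c|u|^2+1-(f_A'H^{1/2}u)^2-(f_B'H^{1/2}u)^2-o_p(1).$$
Here
$$f_A=\Bigl\{\frac{\alpha}{m(1-\alpha)}\Bigr\}^{1/2}H^{-1/2}\Lambda_A^{1/2}g_A,$$
and $f_B$ is defined similarly.

By (18) and (19), the independent Gaussian vectors $f_A$ and $f_B$ have covariances of trace at most $1-\delta$ and norm $O(1/d)$. Hence $|f_\ell|^2\le1-\delta+o_p(1)$ and $f_A'f_B=o_p(1)$. It follows that $\|f_Af_A'+f_Bf_B'\|\le1-\delta+o_p(1)$.

Thus, with probability tending to 1, $\max_w\zeta\ge(c|u|^2+\delta/2)^{1/2}$ for every $u$. Gordon's inequality transfers this statement to $\xi$. Since $|u|^2\le1/\delta$ on the ellipsoid, (20) now gives (16).

A.2. *The case $\lambda_*<1$.* We give the main effects a few weak components in random directions. Perturbations of this kind are studied by Onatski, Moreira and Hallin (2013) for testing. Here we need an inequality that holds for every data set, because $\hat V$ could be very large on rare events.

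*Step 1: a rational function.* By Marchenko and Pastur (1967), when $\Lambda_A=\Lambda_B=I$ the spectral distribution of $S$ has a limit $F$ on $[0,\infty)$. Its transform $G(z)=\int(z-\lambda)^{-1}dF(\lambda)$ satisfies
$$z=1/G(z)+r(G(z))\tag{21}$$
for nonreal $z$. The support of $F$ is compact, by the singular value bound quoted above. By continuity, (21) holds also for large real $z$, and for real $z$ to the left of the support.

If $F$ were supported on $[1,\infty)$, then taking $x=-G(z)>0$ in (21) would give $\lambda_*\ge z$ for every $z<1$. So $F$ puts mass below 1. Approximating $(1-\lambda)_+$ uniformly on the support, we obtain a polynomial $P$ with $\int(\lambda-1)P(\lambda)^2dF<0$.

Put $J=2\deg P+1$, and fix $\theta_0>0$ with $J\theta_0<1/\{2(1+\gamma_A+\gamma_B)\}$. Choose distinct $z_1,\dots,z_J$ so large that $\theta_j=G(z_j)$ lies in $(0,\theta_0/2)$ and that
$$\varphi(\lambda)=\frac{P(\lambda)^2}{\prod_j(1-\lambda/z_j)}=\sum_{j=1}^J\frac{c_j}{z_j-\lambda}$$
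still has $\int(\lambda-1)\varphi\,dF<0$. The partial fraction expansion defines the $c_j$. We have $\varphi\ge0$ on $(-\infty,\min_jz_j)$, so some $c_j$ is positive. By (21),
$$t_j\equiv\int\frac{\lambda-1}{z_j-\lambda}\,dF=(z_j-1)\theta_j-1=\theta_j\{r(\theta_j)-1\}>0,\qquad\sum_jc_jt_j<0.\tag{22}$$
None of these choices depends on $d$.

*Step 2: the prior.* Given $u_1,\dots,u_J\in\mathbb R^d$ with $|u_j|^2\le\theta_0$, put $U=\sum_ju_ju_j'$ and
$$\Lambda_A=\Bigl(I-\frac dmU\Bigr)^{-1},\qquad\Lambda_B=\Bigl(I-\frac dnU\Bigr)^{-1}.$$
For large $d$ both lie between $I$ and $2I$. So they belong to the model, and $NV\preceq3I$.

Draw $\mu\sim N(0,4I/N-V)$. Then the law of $\hat\mu$ is free of the $u_j$, and $\hat\mu$ is independent of the row, column and error contrasts. The likelihood of the $u_j$ is therefore proportional to $\exp[\frac d2\{\operatorname{tr}(US)-\psi_d(U)\}]$, where
$$\psi_d(U)=-\frac md\log\det\Bigl(I-\frac dmU\Bigr)-\frac nd\log\det\Bigl(I-\frac dnU\Bigr).$$

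Let $\chi$ equal 1 on $[0,\theta_0/2]$, vanish on $[\theta_0,\infty)$, and be linear in between. Give the $u_j$ the joint prior density proportional to
$$\exp\Bigl[\frac d2\Bigl\{\psi_d(U)-\sum_jz_j|u_j|^2\Bigr\}\Bigr]\prod_j\chi(|u_j|^2).$$
Given $X$, the $u_j$ are then independent, with densities proportional to
$$\exp\{-\tfrac d2u'(z_jI-S)u\}\,\chi(|u|^2).\tag{23}$$

*Step 3: concentration of the prior.* Let $W$ be the $J\times J$ Gram matrix of the $u_j$. It lies in the compact convex set where $W\succeq0$ and all $W_{jj}\le\theta_0$. Lebesgue measure on the $u_j$ induces a multiple of $\det(W)^{(d-J-1)/2}dW$, and $\psi_d(U)=\psi_d(W)$. So the density of $W$ is proportional to
$$\exp\bigl[\tfrac12(d-J-1)\{\Phi(W)+o(1)\}\bigr]\prod_j\chi(W_{jj}).$$
Here the $o(1)$ is uniform, and with $\psi=\lim\psi_d$,
$$\Phi(W)=\log\det W+\psi(W)-\sum_jz_jW_{jj}.$$

Since $\|W\|\le J\theta_0$, the second derivative of $\Phi$ along any symmetric matrix of unit Frobenius norm is at most $-(J\theta_0)^{-2}+4(\gamma_A+\gamma_B)<0$. The gradient is $W^{-1}+r(W)-\operatorname{diag}(z_j)$, which vanishes at $W_*=\operatorname{diag}(\theta_j)$ by (21). Thus $W_*$ is the unique maximizer, and the cutoff equals 1 near it.

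By Laplace's method, the integral of the exponential factor outside any neighborhood of $W_*$ is exponentially small relative to the normalizing constant. This has two consequences. First, $Nu_j'Vu_j$ differs by a uniform $o(1)$ from the $j$th diagonal entry of $W\{r(W)-I\}$, and so
$$E(Nu_j'Vu_j)\to t_j.\tag{24}$$
Second, the derivative $\dot\chi$ is bounded and vanishes on $[0,\theta_0/2)$. Hence
$$\Xi\equiv2\theta_0\sum_j\frac{|\dot\chi(|u_j|^2)|}{\chi(|u_j|^2)}\qquad\text{satisfies}\qquad d\,E(\Xi)\to0.\tag{25}$$

*Step 4: an inequality for every data set.* Put $\bar\Xi=E(\Xi\mid X)$ and $Q_j=E(u_ju_j'\mid X)$. Work in an eigenbasis of $S$, with eigenvalues $\lambda_k$. By the sign symmetry of (23), each $Q_j$ is diagonal, with entries $0<q_{jk}\le\theta_0$. Integrating by parts in coordinate $k$ of (23) gives
$$d(z_j-\lambda_k)q_{jk}-1=2E\Bigl\{u_{jk}^2\frac{\dot\chi(|u_j|^2)}{\chi(|u_j|^2)}\Bigm|X\Bigr\}.$$
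The right side is at most $\bar\Xi$ in absolute value.

If $\bar\Xi\le1/2$, then $z_j>\lambda_k$ for all $j$ and $k$, and
$$\Bigl|q_{jk}-\frac1{d(z_j-\lambda_k)}\Bigr|\le2\bar\Xi q_{jk}\le2\bar\Xi\theta_0.$$
Put $c_0=2\theta_0\sum_j|c_j|$. In this case $\sum_jc_jq_{jk}\ge\varphi(\lambda_k)/d-c_0\bar\Xi\ge-c_0\bar\Xi$. If $\bar\Xi>1/2$, the same final bound follows from $q_{jk}\le\theta_0$. Thus, for every $X$,
$$\sum_jc_jQ_j\succeq-c_0\bar\Xi\,I.\tag{26}$$

*Step 5: conclusion.* Let $\hat V$ have inflation at most $K=K_d+1/d\le3$. Multiply (26) by $N\hat V$, and take traces and expectations. Given the parameters, $E\operatorname{tr}(N\hat V)\le9d$. Hence, by (25),
$$\sum_jc_jE(Nu_j'\hat Vu_j)\ge-c_0E\{\Xi\operatorname{tr}(N\hat V)\}\ge-9c_0\,d\,E(\Xi)\to0.$$
By (3) and (24), the left side is at most $K\sum_{c_j>0}c_jt_j-\sum_{c_j<0}|c_j|t_j+o(1)$. It follows from (22) that
$$\liminf K_d\ge\frac{\sum_{c_j<0}|c_j|t_j}{\sum_{c_j>0}c_jt_j}>1.\qquad\square$$

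## REFERENCES

AKHTIAMOV, D., BOSCH, D., GHANE, R., VARMA, K. N. and HASSIBI, B. (2024). A novel Gaussian min-max theorem and its applications. arXiv:2402.07356.

AMEMIYA, Y. (1985). What should be done when an estimated between-group covariance matrix is not nonnegative definite? *Amer. Statist.* **39** 112–117.

DAVEZIES, L., D'HAULTFŒUILLE, X. and GUYONVARCH, Y. (2021). Empirical process results for exchangeable arrays. *Ann. Statist.* **49** 845–862.

DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland, Amsterdam.

FAN, Z. and JOHNSTONE, I. M. (2019). Eigenvalue distributions of variance components estimators in high-dimensional random effects models. *Ann. Statist.* **47** 2855–2886.

GORDON, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50** 265–289.

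HARTUNG, J. (1981). Nonnegative minimum biased invariant estimation in variance component models. *Ann. Statist.* **9** 278–292.

HOUNYO, U., LIN, J., SONG, X. and WANG, H. (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.

MARCHENKO, V. A. and PASTUR, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1** 457–483.

MCCULLAGH, P. (2000). Resampling and exchangeable arrays. *Bernoulli* **6** 285–301.

MENZEL, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* **89** 2143–2188.

ONATSKI, A., MOREIRA, M. J. and HALLIN, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41** 1204–1231.

OWEN, A. B. (2007). The pigeonhole bootstrap. *Ann. Appl. Statist.* **1** 386–411.

OWEN, A. B. and ECKLES, D. (2012). Bootstrapping data arrays of arbitrary order. *Ann. Appl. Statist.* **6** 895–927.

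PUKELSHEIM, F. (1981). On the existence of unbiased nonnegative estimates of variance covariance components. *Ann. Statist.* **9** 293–299.

XIE, R. and JOHNSTONE, I. M. (2026). Nonparametric shrinkage estimation of high-dimensional variance component matrices. arXiv:2610.33431.

YAP, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.
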